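# The remainder of an imset and identities between sums of products of marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Studený and Vomlel recognizes a standard imset by removing its variables step by step. On other imsets the removal gets stuck, and we ask what the part left over, the *remainder*, means. An imset prescribes a product of powers of the marginals of a positive discrete distribution. We prove that two o-standardized imsets give products with the same total mass, for every such distribution, iff they have the same remainder. Distinct remainders even give linearly independent masses. Two states per variable suffice for this. We extend the independence result to sums of products of real powers of marginals with free and repeated indices, and determine exactly how many states it then requires. This yields a complete test for the linear identities between such sums that hold for all positive distributions on all finite sample spaces.

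*Keywords:* Standard imset; Bayesian network structure; Kikuchi approximation; Sum rule; Identity testing

## 1. Introduction

The background of this paper is symbolic calculation with marginal probabilities. A Bayesian network structure replaces a distribution $p$ by the product of its conditionals $p(x_a\mid x_{pa(a)})$. After cancellation this is a product of powers of marginals, whose exponents are recorded by the *standard imset* [11]. Any other imset $u$ over the set of variables $N$ also prescribes such a product, but its *total mass*

$$Z_u(p)=\sum_{x}\ \prod_{\emptyset\ne S\subseteq N}p(x_S)^{\delta_N(S)-u(S)} \tag{1}$$

need not be one. Kikuchi approximations [5], the explicit expression of Perez and Studený [10] and the products attached to directed graphs with cycles [6] are of this kind. Sums of the same shape, with free and repeated indices, occur as adjustment formulas in causal inference [9].

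Studený and Vomlel [13] reconstruct the essential graph from a standard imset by repeatedly removing variables. In their Section 7.4 they turn this procedure into a test of whether an imset is standard. In terms of (1), their removal step is the *sum rule* $\sum_{x_a}p(x_a,x_S)=p(x_S)$. On a non-standard imset the test returns FALSE and discards what it has computed.

Our topic is the object at which the sum rule ceases to apply. Does this *remainder* have a probabilistic meaning, or does it only mark the limit of one method? A sum might be simplified in other ways, for instance by cancellation between its terms. This does happen: every binary variable satisfies

$$3\sum_x p(x)^2-2\sum_x p(x)^3=1, \tag{2}$$

although the sum rule applies to neither sum.

We answer the question for strictly positive distributions on finite sample spaces, with no independence assumptions. First, consider the imsets that satisfy the linear equations checked at the start of the test in [13], called o-standardized. For these the remainder is a complete invariant of the function $Z_u$, and distinct remainders give linearly independent functions, provided every variable has at least two states (Theorem 1). Second, allow arbitrary real exponents, and let a variable supply $f$ free indices and at most $b$ summation indices. Then linear independence holds iff each variable has at least $2b+f+1$ states (Theorem 2). Third, if every variable is summed once and has at least three states, the sum rule also accounts for all identities in which the summand is an arbitrary smooth function of the marginals (Theorem 3).

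The closest earlier work is of two kinds. The first concerns the case in which the sum disappears. Malvestuto [8] related extensions in product form to acyclic hypergraphs, which are recognized by the Graham reduction [1]. Duarte, Marigliano and Sturmfels [2], following Huh, related products of powers of linear forms that add up to one to rational maximum likelihood estimators. Studený and Haws [12] characterized standard imsets as the lattice points of a polyhedron. These results do not compare two sums that cannot be eliminated.

The second kind concerns non-negative integer exponents. Every marginal can then be written out as a sum, which gives a weighted count of hypergraph homomorphisms. The independence of such counts on large domains is classical [4,7], and Wang et al. [15] proved a completeness theorem for division-free sum-product expressions. This expansion is unavailable once a denominator occurs, and the number of indices it creates grows with the exponents. Tikka and Karvanen [14] simplify expressions with conditional probabilities, using the independences of a causal graph; their completeness result refers to a prescribed form of elimination. To our knowledge, neither the independence for negative or real exponents nor the exact number of states has been established before. Our main tool is polarization, as in classical invariant theory [16].

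Section 2 fixes the basic concepts and Section 3 introduces the remainder. Section 4 treats imsets and Section 5 general expressions. The resulting algorithm is given in Section 6 and its complexity in Section 7. The Conclusions state what remains open. The longer proofs are in the Appendix.

## 2. Basic concepts

### 2.1. Imsets and their total mass

Let $N$ be a finite set of variables. A *vector over* $N$ is a real function on the subsets of $N$, and an *imset* is an integer-valued one. The vector $\delta_A$ has value 1 at $A$ and 0 elsewhere. The *standard imset* of an acyclic directed graph $G$ over $N$ is

$$u_G=\delta_N-\delta_\emptyset+\sum_{a\in N}\{\delta_{pa_G(a)}-\delta_{\{a\}\cup pa_G(a)}\}.$$

Following [11], a vector $u$ is *o-standardized* if

$$\sum_{S}u(S)=0\qquad\text{and}\qquad\sum_{S\ni a}u(S)=0\quad\text{for all }a\in N. \tag{3}$$

Standard imsets satisfy (3).

Every variable $a$ has a finite non-empty *sample space* $\mathsf X_a$ with $k_a$ *states*. A *distribution* always means a strictly positive probability distribution $p$ on $\prod_a\mathsf X_a$, and $p(x_S)$ denotes a marginal probability. The total mass is defined by (1). If $u$ is a vector over $M\subseteq N$, we use (1) with $M$ in place of $N$, and we regard $M$ as a part of the data of $u$. The only o-standardized vector over $\emptyset$ has total mass 1.

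### 2.2. Expressions

An *index* is a symbol $i$ with a *type* $\tau(i)\in N$; it takes values $x_i\in\mathsf X_{\tau(i)}$. A non-empty set $S$ of indices is *admissible* if its members have distinct types. Then $p(x_S)$ is the probability that the variable $\tau(i)$ has the value $x_i$ for all $i\in S$.

Fix a finite set $F$ of *free* indices. An *expression* $E=(B,\alpha)$ consists of a finite set $B$ of *bound* indices, disjoint from $F$, and a real function $\alpha$ on the admissible subsets of $F\cup B$. The sets with $\alpha(S)\neq0$ are its *factors*. Its *value* is the function

$$[E](p,x_F)=\sum_{x_B}\ \prod_S p(x_S)^{\alpha(S)} .$$

Two expressions are *isomorphic* if they differ by a type-preserving renaming of the bound indices. They then have the same value. The *degree* of an index $i$ is $\sum_{S\ni i}\alpha(S)$.

An o-standardized vector $u$ over $M$ gives an expression $E_u$ with $F=\emptyset$, $B=M$, $\tau(a)=a$ and $\alpha=\delta_M-u$. All its degrees are 1, and $[E_u]=Z_u$. Distinct vectors give non-isomorphic expressions.

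An identity between values of expressions is *universally valid* if it holds for all sample spaces, all distributions and all $x_F$.

## 3. The remainder

The *trace* of $E=(B,\alpha)$ on $C\subseteq B$ is the expression $E^C=(C,\alpha^C)$ with

$$\alpha^C(S)=\sum\{\alpha(T);\ T\cap(F\cup C)=S\}.$$

Taking a trace preserves the degrees of the remaining indices and does not increase the number of factors. Moreover, $(E^C)^{C'}=E^{C'}$ for $C'\subseteq C$.

A bound index $i$ is a *leaf* if it lies in exactly one factor $T$, and $\alpha(T)=1$. It is *void* if it lies in no factor. In both cases it can be *removed*, which means passing to the trace on $B\setminus\{i\}$. By the sum rule, removing a leaf preserves the value. Removing a void index divides the value by $k_{\tau(i)}$. An expression with no removable index is *irreducible*.

**Lemma 3.1.** *All maximal sequences of removals from $E$ end with the same irreducible expression $\operatorname{rem}(E)$. Moreover,*

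$$[E]=\kappa(E)\cdot[\operatorname{rem}(E)], \tag{4}$$

*where $\kappa(E)$ is the product of $k_{\tau(i)}$ over the removed indices $i$ of degree 0.*

**Proof.** A leaf remains a leaf in every trace that retains it, and so does a void index remain void. Let one maximal sequence remove the set $R$. Suppose another sequence removes an index outside $R$, and let $i$ be the first such index. Then $i$ is removable in a trace on a superset of $B\setminus R$, hence in $E^{B\setminus R}$. This contradicts maximality. Thus all maximal sequences remove the same set and end with the same trace. Leaves have degree 1 and void indices degree 0, which gives (4). □

We call $\operatorname{rem}(E)$ the *remainder* of $E$.

Let $u$ be o-standardized over $N$. The trace of $E_u$ on $M$ is the expression of the o-standardized vector $u^M(S)=\sum_{T\cap M=S}u(T)$ over $M$. So we may speak of irreducible vectors and of $\operatorname{rem}(u)$. No void index occurs, and $Z_u=Z_{\operatorname{rem}(u)}$.

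Removing a leaf $a$ with the factor $T$ replaces $u$ by the restriction of

$$u-\delta_N+\delta_{N\setminus\{a\}}+\delta_T-\delta_{T\setminus\{a\}}$$

to the subsets of $N\setminus\{a\}$. For $T\ne N$ this is the formula of the subroutine **Reduce** of [13] with a one-element residual. For $T=N$ it is a plain restriction, as in the subroutine **Adapt**. The test in [13] has additional stopping rules that detect failure early; we omit them and continue while a leaf exists. The next lemma is essentially Theorem 2 of [13].

**Lemma 3.2.** *An o-standardized vector $u$ is a standard imset iff its remainder is the vector over $\emptyset$.*

**Proof.** If $u=u_G$, then $\alpha=\sum_a\{\delta_{\{a\}\cup pa_G(a)}-\delta_{pa_G(a)}\}$ on non-empty sets. A node without children is a leaf, and its removal gives the standard imset of the remaining graph.

Conversely, suppose that $a_n,\dots,a_1$ are removed in this order, with the factors $T_n,\dots,T_1$. Each step subtracts $\delta_{T_j}-\delta_{T_j\setminus\{a_j\}}$ from $\alpha$, and the last one leaves zero. The sets $pa(a_j)=T_j\setminus\{a_j\}\subseteq\{a_1,\dots,a_{j-1}\}$ define an acyclic graph $G$ with $u=u_G$ on non-empty sets. By (3), equality holds at $\emptyset$ as well. □

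**Example 1.** Let $N=\{a,b,c,d\}$ and write $p_{ab}$ for $p(x_a,x_b)$, and so on. The products

$$\frac{p_{abd}\,p_{ac}\,p_{bc}}{p_a\,p_b\,p_c},\qquad \frac{p_{ab}\,p_{ac}\,p_{bc}\,p_{cd}}{p_a\,p_b\,p_c^2},\qquad \frac{p_{ab}\,p_{bc}\,p_{cd}\,p_{ad}}{p_a\,p_b\,p_c\,p_d}$$

come from o-standardized imsets. In the first two, $d$ is a leaf and the remainder is the Kirkwood product $p_{ab}p_{ac}p_{bc}/(p_ap_bp_c)$. The third is irreducible.

## 4. The total mass determines the remainder

By Lemma 3.1 the remainder determines the total mass. Our first result is a strong converse.

**Theorem 1.** *Assume $k_a\ge2$ for all $a\in N$. The functions $Z_r$, where $r$ ranges over the irreducible o-standardized vectors over subsets of $N$, are linearly independent. In particular, two o-standardized vectors have the same total mass for every distribution iff they have the same remainder.*

The proof is in Section A.1. It follows that the set of variables at which the algorithm stops can be described without the algorithm.

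**Corollary 4.1.** *Assume $k_a\ge2$ for all $a$. Let $u$ be o-standardized over $N$, let its remainder be a vector over $M$, and let $L\subseteq N$. Then $Z_u(p)$ depends only on the marginal of $p$ on $L$ iff $M\subseteq L$. In particular, $Z_u$ is constant iff $u$ is a standard imset.*

**Proof.** Sufficiency follows from $Z_u=Z_{\operatorname{rem}(u)}$. For necessity, let $p'$ be the product of the marginal of $p$ on $L$ and the uniform distribution of the other variables. All degrees are 1, so $Z_u(p')=Z_{u^L}(p)$. The assumption gives $Z_u=Z_{u^L}$. By Theorem 1, $\operatorname{rem}(u)=\operatorname{rem}(u^L)$, whence $M\subseteq L$. For the last claim take $L=\emptyset$ and use Lemma 3.2. □

Let $\mathcal K$ be a class of incomparable non-empty sets with union $N$. Its *Kikuchi product* has the exponents $\alpha$ for which $\chi(S)=\sum_{T\supseteq S}\alpha(T)$ equals 1 if the non-empty set $S$ lies in a member of $\mathcal K$, and 0 otherwise. Its *Graham reduction* is obtained by repeatedly deleting a variable that lies in just one member, or a member that is empty or contained in another.

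**Corollary 4.2.** *Assume $k_a\ge2$ for all $a$. Two Kikuchi products have the same total mass for every distribution iff their classes have the same Graham reduction.*

**Proof.** All degrees $\chi(\{a\})$ are 1. By Möbius inversion, $a$ is a leaf with the factor $T$ iff, on the sets containing $a$, the function $\chi$ is the indicator of the subsets of $T$. This says that $T$ is the only member of $\mathcal K$ containing $a$. Taking a trace restricts $\chi$. Hence the remainder is the Kikuchi product of the Graham reduction, and it determines that reduction through $\chi$. Apply Theorem 1. □

## 5. General identities

### 5.1. The exact number of states

Formula (2) shows that Theorem 1 fails for general exponents. The following result says exactly when such failures occur. Let $f_a$ be the number of free indices of type $a$.

**Theorem 2.** *Fix $F$, the sample spaces and integers $b_a\ge0$, $a\in N$. Take one representative of each isomorphism class of irreducible expressions having, for every $a$, at most $b_a$ bound indices of type $a$. Their values are linearly independent functions of $(p,x_F)$ iff*

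$$k_a\ge 2b_a+f_a+1\qquad\text{for all }a\in N. \tag{5}$$

The proof is in Section A.2. The bound does not involve the exponents. One consequence is that greedy removal gives the shortest possible formula.

**Corollary 5.1.** *If $[E]=\sum_j\lambda_j[E_j]$ is universally valid, with real $\lambda_j$, then some $\operatorname{rem}(E_j)$ is isomorphic to $\operatorname{rem}(E)$. This $E_j$ has at least as many factors, and at least as many bound indices of each type, as $\operatorname{rem}(E)$.*

**Proof.** Choose sample spaces large enough for (5), apply (4) to every term, and use Theorem 2. Traces increase neither of the two counts. □

**Example 2.** The front-door formula [9] is

$$\sum_{z,\,x'}\frac{p(x,z)\,p(x',z,y)\,p(x')}{p(x)\,p(x',z)},$$

where $x$ and $x'$ have the same type. Each bound index lies in three factors, so the expression is irreducible. Thus it is not universally equal to any linear combination of expressions with at most one summation index.

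The product of two values is again a value: rename the bound indices apart and add the exponents. Hence Theorem 2 also governs polynomial identities. Call an expression with $F=\emptyset$ *connected* if its factors form a connected hypergraph on $B\neq\emptyset$. The next statement extends the algebraic independence of the densities of connected graphs [4,7] to real exponents on marginals.

**Corollary 5.2.** *Pairwise non-isomorphic connected irreducible expressions satisfy no non-zero universally valid polynomial relation.*

**Proof.** A monomial in their values is the value of a disjoint union of their copies. Such a union is irreducible, and its connected components determine the monomial. Apply Theorem 2 on large sample spaces. □

### 5.2. Arbitrary summands

If every variable is summed once, the product form of the summand can be dropped. Put $t(p,x)=(p(x_S))_{\emptyset\ne S\subseteq N}$ and $t_\emptyset=1$. Let $\Omega$ be the set of all vectors $t(p,x)$; it is open if all $k_a\ge2$.

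**Theorem 3.** *Assume $k_a\ge3$ for all $a$. A smooth function $\Phi$ on $\Omega$ satisfies $\sum_x\Phi(t(p,x))=0$ for every distribution $p$ iff it is a finite sum of terms*

$$\psi(t)\cdot\bigl(t_T-t_{T\setminus\{a\}}/k_a\bigr), \tag{6}$$

*where $a\in T\subseteq N$ and $\psi$ is a smooth function depending only on the $t_S$ with $a\notin S$.*

Each term (6) sums to zero over $x_a$ by the sum rule. The converse is proved in Section A.3. For $|N|=1$ this is the smooth case of the classical sum form equation [3].

## 6. Testing an identity

Table 1 describes a test for the identity $\sum_j\lambda_j[E_j]=0$. In it the $k_a$ are treated as indeterminates.

**Table 1.** Algorithm **Identity**$(\lambda_1,E_1,\dots,\lambda_r,E_r\mid\gamma)$

| | |
|---|---|
| Input: | real numbers $\lambda_j$ and expressions $E_j$ with free indices $F$ |
| Output: | a logical variable $\gamma$ |
| 1 | for every $j$, remove leaves and void indices from $E_j$ while possible; |
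| 2 | record $\operatorname{rem}(E_j)$ and the monomial $\kappa(E_j)$; |
| 3 | group the terms whose remainders are isomorphic; |
| 4 | put $\gamma=$ TRUE iff $\sum\lambda_j\kappa(E_j)$ is the zero polynomial in each group; |
| 5 | return $\gamma$; |

**Theorem 4.** *The algorithm returns TRUE iff $\sum_j\lambda_j[E_j]=0$ is universally valid.*

**Proof.** If it returns TRUE, the identity follows from (4). Conversely, let the identity be universally valid. By (4) and Theorem 2, every polynomial in line 4 vanishes whenever all $k_a$ are sufficiently large integers. Such a polynomial is zero. □

**Remark 1.** With numbers substituted for the $k_a$, the algorithm decides validity on fixed sample spaces, provided (5) holds for the remainders. If all terms come from o-standardized vectors, $k_a\ge2$ suffices by Theorem 1.

## 7. Remarks on complexity

Let the coefficients and exponents be rational, and let an expression be stored as the list of its indices and of its factors with their exponents.

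**Theorem 5.** *Universal validity of $\sum_j\lambda_j[E_j]=0$ is decidable in polynomial time if no $E_j$ has two bound indices of the same type. Without this restriction the problem is polynomial-time Turing equivalent to graph isomorphism.*

**Proof.** A removable index is found by scanning the list. The list never grows, and every new exponent is a sum of input exponents. Thus lines 1, 2 and 4 take polynomial time. Under the restriction, at most one renaming has to be tried for each pair in line 3. In general, line 3 is an isomorphism test for the incidence graphs of indices and factors, coloured by types, names of free indices and exponents.

For hardness, let $N=\{a,b\}$ and let $\Gamma$ be a simple graph of minimum degree at least two. Take a bound index of type $a$ for each vertex $v$, one of type $b$ for each edge $e$, and a factor $\{v,e\}$ with exponent 1 whenever $v\in e$. This expression is irreducible and determines $\Gamma$. By Theorem 4, two such expressions are universally equal iff the graphs are isomorphic. The degree condition can be arranged by adding two universal vertices to both graphs. □

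The hard instances contain no division. So negative and fractional exponents do not make the problem harder.

## 8. Conclusions

The removal procedure of [13] does more than recognize standard imsets. For an o-standardized imset it computes a normal form of the total mass. Together with the removal of void indices and renaming, it proves every universally valid linear identity between sums of products of powers of marginals.

Three questions are not settled here. The first is whether two single expressions with general exponents, without repeated types and with different remainders, can have proportional values on binary sample spaces. The second concerns sums that stand in a denominator inside another sum, which our expressions do not cover. The third concerns identities required to hold only on a given Bayesian network statistical model.

## Appendix A

Below, a *monomial* is a product $t^\alpha=\prod_y t_y^{\alpha(y)}$ of finitely many formal variables with real exponents. Finite linear combinations of monomials form an algebra. A derivation of this algebra is specified on the variables and extended by the chain rule. We use the following fact.

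(M) *Distinct monomials are linearly independent as functions on any non-empty open subset of the positive orthant.*

Indeed, in logarithmic coordinates and on a generic line they become exponential functions with distinct rates.

### A.1. The proof of Theorem 1

Take variables $t_S$ for $\emptyset\ne S\subseteq N$, and put $t_\emptyset=1$. Let $D_a$ be the derivation with $D_at_S=t_{S\setminus\{a\}}$ if $a\in S$, and $D_at_S=0$ otherwise. These derivations commute; put $D_M=\prod_{a\in M}D_a$.

Write $\mathbb N_0=\{0,1,2,\dots\}$. A set $S$ is *singular* for $\alpha$ if $\alpha(S)\notin\mathbb N_0$. Let $M(\alpha)$ be the union of the singular sets.

**Lemma A.1.** *The elements $D_{M(\alpha)}t^\alpha$, for distinct real exponent functions $\alpha$, are linearly independent.*

**Proof.** I. Write $\partial_S=\partial/\partial t_S$. Then

$$D_M\,t^\alpha=\sum t_{S_1\setminus A_1}\cdots t_{S_r\setminus A_r}\ \partial_{S_1}\cdots\partial_{S_r}t^\alpha, \tag{7}$$

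where the sum is over the partitions $\{A_1,\dots,A_r\}$ of $M$ and the assignments of a set $S_l\supseteq A_l$ to each block. This follows by induction on $|M|$. A further $D_a$ acts either on the derivative of $t^\alpha$, creating the block $\{a\}$, or on a *multiplier* $t_{S_l\setminus A_l}$, adding $a$ to $A_l$.

List the non-empty subsets of $N$ as $L_1,L_2,\dots$ in order of non-increasing cardinality. Let $M=M(\alpha)$. For $a\in M$, let $\sigma(a)$ be the first singular set containing $a$, and put $n_h=|\sigma^{-1}(L_h)|$. The *principal term* of (7) is the one in which every $a$ forms a one-element block with the assigned set $\sigma(a)$. Its coefficient

$$\prod_h\alpha(L_h)\bigl(\alpha(L_h)-1\bigr)\cdots\bigl(\alpha(L_h)-n_h+1\bigr)$$

is non-zero, because $n_h>0$ only for singular $L_h$. Denote its exponent function by $\hat\alpha$. Thus

$$\hat\alpha(L_h)=\alpha(L_h)-n_h+m_h,\qquad m_h=|\{a\in M;\ \sigma(a)\setminus\{a\}=L_h\}|.$$

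Every $a$ counted by $m_h$ has $\sigma(a)$ earlier in the list than $L_h$.

II. The map $\alpha\mapsto\hat\alpha$ is injective. Suppose that $\alpha(L_1),\dots,\alpha(L_{h-1})$ have been recovered from $\hat\alpha$. They determine $m_h$, and also the number $n$ of elements of $L_h$ that lie in no earlier singular set. If $\alpha(L_h)\in\mathbb N_0$, then $\hat\alpha(L_h)-m_h=\alpha(L_h)\in\mathbb N_0$. Otherwise $\hat\alpha(L_h)-m_h=\alpha(L_h)-n\notin\mathbb N_0$. The two cases can be told apart, so $\alpha(L_h)$ is determined.

III. Put $\varphi(e)=+\infty$ for $e\in\mathbb N_0$, and $\varphi(e)=e$ otherwise. The *key* of an exponent function $\beta$ is the sequence $(\varphi(\beta(L_h)))_h$. Keys are ordered lexicographically. We claim that the exponent function $\beta$ of any non-zero, non-principal term of (7) has a greater key than $\hat\alpha$.

Let $j$ be the least number such that, in this term, some $a\in\sigma^{-1}(L_j)$ is not a one-element block with the assigned set $L_j$. Consider $h\le j$.

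If $L_h$ is not singular, then $\beta(L_h)$ and $\hat\alpha(L_h)$ both lie in $\mathbb N_0$, since the term is non-zero. The two keys agree at $h$.

Let $L_h$ be singular. An element $a\in L_h$ with $\sigma(a)\ne L_h$ has $\sigma(a)$ earlier than $L_h$. By the choice of $j$, it is a one-element block with the assigned set $\sigma(a)$. Hence all blocks to which $L_h$ is assigned lie in $\sigma^{-1}(L_h)$. There are at most $n_h$ of them, and fewer if $h=j$. Also by the choice of $j$, the $m_h$ multipliers $t_{L_h}$ of the principal term occur in our term. Therefore $\beta(L_h)-\hat\alpha(L_h)$ is a non-negative integer, and it is positive for $h=j$. This gives $\varphi(\beta(L_h))\ge\varphi(\hat\alpha(L_h))$.

Finally, $n_j>0$ implies that $L_j$ lies in no earlier singular set. So $m_j=0$ and $\hat\alpha(L_j)=\alpha(L_j)-n_j\notin\mathbb N_0$. The inequality is therefore strict for $h=j$, which proves the claim.

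IV. Consider a linear combination with non-zero coefficients, and choose in it an $\alpha$ for which $\hat\alpha$ has the least key. By II, $t^{\hat\alpha}$ arises from no other principal term. By III, it arises from no non-principal term. So it does not cancel. □

We can now prove Theorem 1.

**Proof.** I. It suffices to treat $\mathsf X_a=\{0,1\}$. Indeed, choose surjections $g_a:\mathsf X_a\to\{0,1\}$, and let $w_a(s)$ be the reciprocal of the size of the fibre containing $s$. For a binary distribution $p$ put $\tilde p(x)=p(g(x))\prod_aw_a(x_a)$. All degrees are 1, so $Z_r(\tilde p)=Z_r(p)$ for every o-standardized $r$. Thus a linear relation on the given sample spaces implies the same relation on binary ones.

II. For $a\in N$, perturb $p$ by adding $\varepsilon$ times its slice $x_a=0$ to that slice and subtracting the same array from the slice $x_a=1$. For small $|\varepsilon|$ the result is a distribution. Let $H_a$ denote the derivative at $\varepsilon=0$, acting on smooth functions of $p$. Then

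$$H_a\,p(x_S)=\begin{cases}0&\text{if }a\notin S,\\ p(x_S)&\text{if }a\in S,\ x_a=0,\\ p(x_S)-p(x_{S\setminus\{a\}})&\text{if }a\in S,\ x_a=1.\end{cases}$$

Write $\Phi[x]$ for the function of $p$ obtained from $\Phi$ by substituting $t_S=p(x_S)$. If $a$ has degree 1 in every monomial of $\Phi$, the chain rule gives

$$(1-H_a)\,\Phi[x]=\begin{cases}0&\text{if }x_a=0,\\ (D_a\Phi)[x]&\text{if }x_a=1.\end{cases}$$

If no variable $t_S$ with $a\in S$ occurs in $\Phi$, then $(1-H_a)\Phi[x]=\Phi[x]$. Both properties of $a$ are preserved by $D_b$ for $b\ne a$.

Let $r$ be o-standardized over $M$, and put $\alpha=\delta_M-r$, extended by zero to the other subsets of $N$. Applying the operators one after another to $Z_r=\sum_{x_M}t^\alpha[x]$, we obtain

$$\prod_{a\in N}(1-H_a)\ Z_r=(D_M\,t^\alpha)[\mathbf 1], \tag{8}$$

where $\mathbf 1=(1,\dots,1)$.

III. Suppose $r$ is irreducible. If $a\in M$ lay in no singular set, the exponents of the sets containing $a$ would be non-negative integers with sum 1, and $a$ would be a leaf. Hence $M=M(\alpha)$. In particular, distinct irreducible vectors have distinct functions $\alpha$.

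By Möbius inversion, the numbers $p(\mathbf 1_S)$, $S\ne\emptyset$, are affine coordinates on the binary distributions, so they fill an open set. By (8) and (M), a linear relation between the $Z_r$ gives the same relation between the elements $D_{M(\alpha)}t^\alpha$. By Lemma A.1 it is trivial. The last claim of the theorem follows from $Z_u=Z_{\operatorname{rem}(u)}$. □

### A.2. The proof of Theorem 2

**Proof.** We first show that (5) is sufficient. Suppose $\sum_j\lambda_j[E_j]=0$, where all $\lambda_j\neq0$ and the $E_j=(B_j,\alpha_j)$ are distinct representatives. Let $B=B_1$ have the largest cardinality among the $B_j$.

I. *Auxiliary states.* Take the sample spaces to be disjoint. By (5), we can name the following distinct states in $\mathsf X_a$:

- a state $i$ for every free index $i$ of type $a$;
- two states $i$ and $i'$ for every $i\in B$ of type $a$;
- a state $0_a$.

Fix $x_i=i$ for $i\in F$. Enlarge $\mathsf X_a$ to $\mathsf Y_a$ by a new *auxiliary* state $i^*$ for every $i\in B$ of type $a$.

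Consider the positive arrays $P$ on $\prod_a\mathsf Y_a$ whose restriction $p$ to $\prod_a\mathsf X_a$ has sum one. Let $y$ be a non-empty set of states, possibly auxiliary, of distinct types. Define $P(y)$ by fixing the coordinates given by $y$ and summing every other coordinate $a$ over $\mathsf X_a$. If $y$ has no auxiliary state, $P(y)$ is a marginal probability of $p$.

Take a formal variable $t_y$ for each such $y$. A monomial *involves* a state $s$ if some $t_y$ with $s\in y$ has a non-zero exponent in it. Let $J$ be the space of the combinations of monomials that vanish for all $P$ after substituting $t_y=P(y)$. The assumed relation says that

$$\Psi=\sum_j\lambda_j\sum_{x_{B_j}}\mu_j(x)\in J,\qquad\text{where }\ \mu_j(x)=\prod_S t_{\{x_i;\,i\in S\}}^{\alpha_j(S)} .$$

We also need the following observation.

(∗) *An element of $J$ whose monomials involve none of the states $0_a$ is zero.*

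Indeed, the evaluations at the states in $\mathsf Y_a\setminus\{0_a\}$, together with the summation over $\mathsf X_a$, form a basis of the linear functionals on $\mathbb R^{\mathsf Y_a}$. The tensor product of these bases consists of the total mass of $p$ and the functionals $P(y)$ with $y$ avoiding all $0_a$. So these $P(y)$ fill an open set, and (M) applies.

II. *Polarization.* For $i\in B$ and $s\in\mathsf X_{\tau(i)}$, define the derivation $\Delta^i_s$ by

$$\Delta^i_s\,t_y=\begin{cases}t_{(y\setminus\{s\})\cup\{i^*\}}&\text{if }s\in y,\\ 0&\text{otherwise.}\end{cases}$$

Call $s$ its *source*. These derivations commute. It suffices to check this on a variable $t_y$: for sources of different types both compositions agree, and for sources of the same type both vanish. Hence a product of them kills every monomial that fails to involve one of the sources.

For distinct $s,s'\in\mathsf X_{\tau(i)}$, the difference $\Delta^i_s-\Delta^i_{s'}$ maps $J$ into $J$. To see this, add $\varepsilon$ times the slice of $P$ at $i^*$ to the slice at $s$, and subtract it from the slice at $s'$. This changes neither the total mass of $p$ nor any $P(y)$ with $s,s'\notin y$, and it preserves positivity for small $|\varepsilon|$. The derivative at $\varepsilon=0$ is $\Delta^i_s-\Delta^i_{s'}$. Therefore $\Theta\Psi\in J$, where

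$$\Theta=\prod_{i\in B}\bigl(\Delta^i_i-\Delta^i_{i'}\bigr)\bigl(\Delta^i_i-\Delta^i_{0_{\tau(i)}}\bigr).$$

Expand $\Theta$, and write $\Delta_i=\Delta^i_i$. The term $\prod_i\Delta_i^2$ has the set of sources $B$. Every other term has more than $|B|$ distinct sources, and none of them is in $F$. But $\mu_j(x)$ involves at most $|B_j|\le|B|$ states outside $F$. So only $\prod_i\Delta_i^2$ contributes, and only on those $\mu_j(x)$ for which $x$ maps $B_j$ bijectively onto $B$.

Let $\Phi$ be the part of $\Psi$ formed by these summands. Then $\prod_i\Delta_i^2\,\Phi=\Theta\Psi\in J$, and (∗) gives

$$\prod_{i\in B}\Delta_i^2\ \Phi=0. \tag{9}$$

Each monomial of $\Phi$ encodes an isomorphic copy of some $E_j$ with the bound indices $B$. The $E_j$ are pairwise non-isomorphic. So the coefficient of the monomial encoding $E_1$ is $\lambda_1$ times the number of automorphisms of $E_1$, and $\Phi\neq0$.

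III. *Injectivity.* The *$i$-part* of a monomial $t^\beta$ is $\prod_{y\ni i}t_y^{\beta(y)}$. Call $i$ *nonlinear* in the monomial if its $i$-part is neither 1 nor a single variable with exponent 1. By irreducibility, every $i\in B$ is nonlinear in every monomial of $\Phi$.

Suppose $t^\beta$ does not involve $i^*$. With $\rho_y=\Delta_it_y/t_y$ we have

$$\Delta_i^2\,t^\beta=t^\beta\Bigl\{\Bigl(\sum_{y\ni i}\beta(y)\rho_y\Bigr)^2-\sum_{y\ni i}\beta(y)\rho_y^2\Bigr\}.$$

This is zero only if $\beta(y)(\beta(y)-1)=0$ for all $y\ni i$, and $\beta(y)\beta(z)=0$ for all distinct $y,z\ni i$. So it is non-zero when $i$ is nonlinear.

The substitution of $i$ for $i^*$ turns every monomial of $\Delta_i^2t^\beta$ back into $t^\beta$. This has two consequences. First, the images of distinct monomials not involving $i^*$ have no monomial in common. Second, any other $l\in B$ that is nonlinear in $t^\beta$ stays nonlinear in all monomials of the image, because the substitution maps $l$-parts to $l$-parts and variables to variables. Moreover, $\Delta_i$ introduces no auxiliary state other than $i^*$.

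We can therefore apply the operators $\Delta_i^2$ to $\Phi$ one at a time, and each result is non-zero. This contradicts (9). The argument includes the case $B=\emptyset$, in which (9) reads $\Phi=0$.

IV. *Necessity.* Suppose $k_a\le 2b+f$ for some $a$, where $b=b_a$ and $f=f_a$. Let $z_1,\dots,z_f$ be the probabilities $p(x_i)$ for the free indices of type $a$, and put $\pi_l=\sum_{s\in\mathsf X_a}p(s)^l$ for $l\ge2$.

By Newton's identities, the elementary symmetric function $e_{2b+1}$ is a polynomial $Q$ in the first $2b+1$ power sums. If the $l$-th power sum has weight $l$, then $Q$ is homogeneous of weight $2b+1$, and it contains the last power sum with a non-zero coefficient. We have

$$\prod_{i<j}(z_i-z_j)\cdot Q\Bigl(1-\sum_iz_i,\ \pi_2-\sum_iz_i^2,\ \dots,\ \pi_{2b+1}-\sum_iz_i^{2b+1}\Bigr)=0. \tag{10}$$

Indeed, if two of these free indices take the same state, the first factor vanishes. Otherwise the second factor is $e_{2b+1}$ of the probabilities of the remaining states, of which there are at most $2b$.

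As a polynomial in the symbols $z_i$ and $\pi_l$, the left side of (10) is non-zero: its second factor is $1-\sum_iz_i$ if $b=0$, and contains $\pi_{2b+1}$ otherwise. By the weights, each monomial has at most $b$ factors $\pi_l$. Distinct monomials are the values of non-isomorphic irreducible expressions, with one bound index for each factor $\pi_l$. So (10) is a non-trivial linear relation. For $b=1$ and $f=0$ it is (2). □

### A.3. The proof of Theorem 3

**Proof.** We prove necessity in a form suitable for induction on $|N|$. Let $p$ be any array with entries in $(0,\infty)^m$, without normalization. The marginals $t_S$ are then vectors, and $t_\emptyset$ is a further variable. In (6), $\psi$ is vector-valued and the product is the scalar product. The theorem follows from the case $m=1$, applied to $\Phi(t/t_\emptyset)$, by putting $t_\emptyset=1$.

For $N=\emptyset$ the assumption says $\Phi=0$. Otherwise fix $a\in N$ and put $N'=N\setminus\{a\}$ and $k=k_a$. Let $r_1,\dots,r_k$ be the slices of $p$ at the states of $a$, and let $q$ be their sum.

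For arrays $0<r<q$ over $N'$, let $g(r,q)$ be the sum of $\Phi$ over the configurations $y$ of $N'$, where $t_S=q(y_S)$ and $t_{S\cup\{a\}}=r(y_S)$ for $S\subseteq N'$. The assumption is

$$\sum_{j=1}^k g(r_j,q)=0 .$$

Keeping $q$ fixed, differentiate once along a transfer from $r_2$ to $r_1$, and once along a transfer from $r_3$ to $r_1$. This shows that all second derivatives of $g$ in $r$ vanish, so $g$ is affine in $r$. Equal slices give $g(q/k,q)=0$. Hence $g(r,q)$ equals the derivative of $g(\cdot,q)$ at $q/k$ in the direction $r-q/k$.

Let $t^\circ$ arise from $t$ by replacing $t_T$ with $t_{T\setminus\{a\}}/k$ for all $T\ni a$. Put

$$\Lambda(t)=\sum_{T\ni a}\frac{\partial\Phi}{\partial t_T}(t^\circ)\cdot\bigl(t_T-t_{T\setminus\{a\}}/k\bigr).$$

This is a sum of terms (6), and we have just shown that $\Phi-\Lambda$ sums to zero over $y$ for all $0<r<q$.

The pair $(r,q-r)$ is an arbitrary array over $N'$ with entries in $(0,\infty)^{2m}$. Its marginals are $\tilde t_S=(t_{S\cup\{a\}},\,t_S-t_{S\cup\{a\}})$. By the induction hypothesis, $\Phi-\Lambda$ is a sum of terms $\psi\cdot(\tilde t_T-\tilde t_{T\setminus\{c\}}/k_c)$, where $c\in T\subseteq N'$ and $\psi$ depends only on the $t_S$ with $c\notin S$. Each of these is a sum of two terms (6) for the variable $c$, with the sets $T$ and $T\cup\{a\}$. □
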